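# Differentially Oblivious Sorting and Pattern Avoidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential obliviousness (DO) requires the memory access pattern of an algorithm to be differentially private. A few tasks, such as compaction and merging, take $O(n\log\log n)$ time under DO although they need $\Omega(n\log n)$ time under full obliviousness. We determine which hereditary classes of permutations admit such a saving.

We give one comparison-based sorting algorithm that is DO on all inputs with respect to edit distance. For constant $\epsilon$ and inverse-polynomial $\delta$, its expected time is $O(n\log d+n\log\log n)$, where $d$ is a density parameter of the input that the algorithm is not told. By the Marcus–Tardos theorem, $d=O(1)$ whenever the input avoids a fixed pattern. The algorithm is neighbor-preserving, so it composes with other DO algorithms.

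In the balls-and-bins model with $O(1)$ registers, we prove a matching lower bound and a trichotomy. For inputs of public length, the optimal DO sorting time of an infinite hereditary class is $\Theta(n)$, $\Theta(n\log\log n)$ or $\Theta(n\log n)$. The last case occurs only for the class of all permutations, and DO beats full obliviousness exactly in the middle case.

As an application, a RAM program whose address sequence is given in advance and avoids a known fixed pattern can be run under DO with overhead $O(\log\log n)$.

# 1 Introduction

An algorithm is *differentially oblivious* (DO) if the sequence of addresses it accesses is differentially private with respect to its input. Chan, Chung, Maggs and Shi [CCMS19] proposed this relaxation of full obliviousness [GO96] in order to escape logarithmic overheads. For constant $\epsilon$ and inverse-polynomial $\delta$, the following savings are known.

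- Stable compaction and the merging of two lists take $O(n\log\log n)$ time, and $k$-bit keys can be sorted in $O(kn\log\log n)$ time [CCMS19]. Fully oblivious stable compaction and merging need $\Omega(n\log n)$ time in the balls-and-bins model [PV76, LSX19].
- Turing machines can be simulated with $O(\log\log n)$ overhead, for a notion of neighbors based on head movements [KS21].
- Zhou, Shi, Chan and Maimon [ZSCM23] introduced *neighbor-preserving* DO (NPDO), proved that it composes, and used it to extend compaction to edit distance.

**Where does the saving stop?** It does not extend to arbitrary permutations. With $O(1)$ registers, the counting argument of Guo, Hong and Li [GHL26] gives an $\Omega(n\log n)$ lower bound for them in the balls-and-bins model. Little is known between the two extremes.

For example, suppose that the nodes of a tree are stored in preorder and must be re-sorted into postorder. The keys have $\log n$ bits, and the input may not split into fewer than about $\sqrt n$ monotone subsequences. Thus neither radix sorting nor a tree of merges saves anything. This leads to the following question:

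*Which rearrangements of data can be carried out below the logarithmic barrier under differential obliviousness?*

## 1.1 Main Contribution: An Optimal Sorter and a Trichotomy

We break ties between keys by position. The *pattern* of an input is the permutation that maps each position to the rank of its key. A permutation *contains* $\sigma$ if one of its subsequences has pattern $\sigma$, and *avoids* $\sigma$ otherwise.

**Definition 1.1** (Density)**.** An *$m$-grid* partitions the positions of $x$ into at most $m$ intervals, called rows, and its ranks into at most $m$ intervals, called columns. A row and a column form a *cell*, which is *occupied* if some element lies in both. The density $d(x)$ is the maximum, over all $m$ and all $m$-grids, of the number of occupied cells divided by $m$.

**One algorithm for all densities.** Our first result is an adaptive sorter.

**Theorem 1.2** (Sorting)**.** *Let $0<\epsilon\le1$ and $0<\delta\le1/2$. There is a stable, comparison-based sorting algorithm with $O(1)$ registers that is always correct and is $(\epsilon,\delta)$-NPDO on all inputs, with respect to insertion or deletion of one record. On an input $x$ of length $n\ge2$ with $n=\Omega(\epsilon^{-1}\log\frac1\delta)$, it runs in time*

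$$O\left(n\log d(x)+n\log\frac{\log(n/\delta)}{\epsilon}\right),$$

*both in expectation and with probability at least $1-\delta$. It is not given $d(x)$.*

For constant $\epsilon$ and inverse-polynomial $\delta$, Fact 2.4 turns this into the following bounds.

- Inputs that avoid a pattern of length $k$ take $O(n(k+\log\log n))$ time. The tree example avoids a pattern of length three.
- Keys of $k$ bits take $O(n(k+\log\log n))$ time, replacing the product in [CCMS19] by a sum.
- Merging $K$ sorted lists takes $O(n(\log K+\log\log n))$ time.

**The bound is tight.** Our lower bounds hold in the balls-and-bins model, where payloads can be moved and copied but not encoded. They allow arbitrary computation on keys. They need privacy only under substitution of one record.

**Theorem 1.3** (Lower bound)**.** *Let $n$ be large, $0<\epsilon\le1$, $\delta\le1/n$, $\epsilon^{-1}\log\frac1\delta\le n$ and $4\le d\le n$. Suppose that a balls-and-bins algorithm with $O(1)$ registers is $(\epsilon,\delta)$-DO under substitution, and sorts each length-$n$ input of density at most $d$ with probability at least $1-\delta$. Then on some such input its expected time is*

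$$\Omega\left(n\log d+n\log\frac{\log(n/\delta)}{\epsilon}\right).$$

**A trichotomy.** A *hereditary class* is a set of permutations closed under containment. The *width* of $\pi$ is $\max_t|\{i\le t:\pi(i)>t\}|$. A class is *narrow* if there is a constant $c$ such that every member, or its reversal, has width at most $c$.

**Theorem 1.4** (Trichotomy)**.** *Fix an infinite hereditary class $\mathcal C$ and a constant $\epsilon\in(0,1]$, and let $2^{-\mathrm{polylog}\,n}\le\delta\le1/n$. Consider sorting inputs of public length $n$ whose pattern lies in $\mathcal C$, with error at most $\delta$, in the balls-and-bins model with $O(1)$ registers. The optimal expected time on the worst such input is as follows.*

| Class $\mathcal C$ | $(\epsilon,\delta)$-DO under substitution | Fully oblivious, up to distance $\delta$ |
|---|---|---|
| narrow | $\Theta(n)$ | $\Theta(n)$ |
| not narrow, omits some permutation | $\Theta(n\log\log n)$ | $\Theta(n\log n)$ |
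| all permutations | $\Theta(n\log n)$ | $\Theta(n\log n)$ |

In particular, for every $\sigma$ of length at least three, the $\sigma$-avoiding permutations fall in the middle row. No hereditary class has DO complexity strictly between $n\log\log n$ and $n\log n$.

**Relation to earlier work.** Without privacy, Opler [Opl24] sorts pattern-avoiding inputs in linear time. His multi-way merge also applies the Marcus–Tardos theorem [MT04] to a coarse grid, and also finds the density by doubling. Its access pattern, however, follows the ranks of individual elements. The new task here is to choose a grid, and to locate elements in it, so that one insertion changes almost nothing.

For this we use tree noise [DNPR10, CSS11], thresholded noisy counts [KKMN09], and the composition theorem of [ZSCM23]. Our coupling for columns adapts the analysis of RandBin in [ZSCM23]. Lemma 4.2 follows the method of [CCMS19], which combines group privacy with the shifting argument of [PV76]. As noted above, the DO lower bound in the last row of the table is essentially contained in [GHL26].

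## 1.2 Additional Result: Offline RAM Simulation

The same ideas apply to general computation. An *offline program* [GO96, BN16] is a list of $n$ memory requests whose addresses are given in advance. The contents are computed adaptively: at each request the CPU receives the current word and supplies a new one. Two programs are neighbors if, after an order-preserving renaming of addresses, they differ by the insertion of one request.

**Theorem 1.5** (Offline simulation)**.** *Let $\epsilon,\delta,n$ be as in Theorem 1.2, and let $d\ge1$ be public. There is a simulation of offline programs with $O(1)$ registers that is always correct and is $(\epsilon,\delta)$-DO on all programs. If the address sequence has density at most $d$, its expected overhead per request is $O(\log d+\log(\epsilon^{-1}\log(n/\delta)))$.*

The adversary sees the whole address sequence of the simulation, but not where one request ends and the next begins. The theorem makes no claim about online programs, for which DO has a logarithmic lower bound [PY19].

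# 2 Model and Preliminaries

## 2.1 Model of Computation

We use a word RAM with $O(1)$ private registers. The *view* of the adversary is the sequence of accessed addresses. A record consists of a key and a one-word payload. As in [ZSCM23], the input and output tapes store the true length at a fixed address and hold fillers beyond the end of the array. A draw from a discrete noise distribution takes unit time. Logarithms are in base two.

We write $x\sim_Ix'$ if one array is obtained from the other by inserting one record. A substitution is a deletion followed by an insertion. Hence $(\epsilon,\delta)$-DO for $\sim_I$ implies $(2\epsilon,(1+e^\epsilon)\delta)$-DO under substitution.

## 2.2 Preliminaries

**Definition 2.1** (DO and NPDO [CCMS19, ZSCM23])**.** An algorithm is *$(\epsilon,\delta)$-DO* if its view is $(\epsilon,\delta)$-differentially private. It is *$(\epsilon,\delta)$-NPDO*, for given input and output relations, if for all neighboring $x,x'$ and all sets $S$ of (view, output) pairs,

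$$\Pr[\mathsf{Exec}(x)\in S]\le e^\epsilon\Pr[\mathsf{Exec}(x')\in\mathcal N(S)]+\delta .$$

Here $\mathsf{Exec}$ returns the view and the output. The set $\mathcal N(S)$ consists of the pairs $(v,y')$ such that $(v,y)\in S$ for some neighbor $y$ of $y'$.

**Theorem 2.2** ([ZSCM23, Theorem 3.6 and Lemma 3.7])**.** *Assume that all view and output spaces are countable.*

1. *If $\mathsf M_1$ is $(\epsilon_1,\delta_1)$-NPDO and $\mathsf M_2$ is $(\epsilon_2,\delta_2)$-DO for the output relation of $\mathsf M_1$, then $\mathsf M_2\circ\mathsf M_1$ is $(\epsilon_1+\epsilon_2,\delta_1+\delta_2)$-DO. If $\mathsf M_2$ is NPDO, so is the composition, with the same summed parameters.*
2. *An $(\epsilon,\delta)$-DO algorithm that always maps neighbors to neighbors is $(\epsilon,\delta)$-NPDO.*

We also use adaptive basic composition and group privacy [DR14]. All our NPDO proofs use the next lemma.

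**Lemma 2.3.** *Let $\mathsf M$ have a fixed view and use coins $\omega$ from a countable space. Suppose that for every ordered pair of neighbors $x,x'$ there is an injection $\psi$, defined on a set of coins of probability at least $1-\delta$, such that $\Pr[\omega]\le e^\epsilon\Pr[\psi(\omega)]$ and $\mathsf M(x;\omega)$ is a neighbor of $\mathsf M(x';\psi(\omega))$. Then $\mathsf M$ is $(\epsilon,\delta)$-NPDO.*

*Proof.* Sum the inequality over the $\omega$ in the domain of $\psi$ whose outcome on $x$ lies in $S$. Their images are distinct and have outcomes on $x'$ in $\mathcal N(S)$. ∎

**Fully oblivious building blocks.** On an array of $\ell$ slots, some of which hold fillers, each of the following takes $O(\ell\log\ell)$ time with an access pattern that depends only on $\ell$:

- sorting;
- counting the elements that carry each label;
- attaching to each element the entry for its label in a table of size $O(\ell)$;
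- *placing* elements at prescribed distinct positions among $O(\ell)$ slots, with fillers elsewhere.

Each consists of $O(1)$ scans and passes through a sorting network [AKS83, GO96].

**Fact 2.4** (Bounds on density)**.**

1. *If the pattern of $x$ is a union of $K$ monotone subsequences, then $d(x)\le2K$.*
2. *If it avoids a permutation $\sigma$ of length $k$, then $d(x)\le3k2^{8k}$.*

*Proof.* A monotone subsequence meets at most $2m-1$ cells of an $m$-grid, which gives the first claim. For the second, the 0/1 matrix of occupied cells avoids the permutation matrix of $\sigma$, since an occurrence would give an occurrence of $\sigma$ in $x$. An $m\times m$ matrix with this property has at most $3k2^{8k}m$ ones [MT04; Fox13, Theorem 13]. ∎

# 3 A Differentially Oblivious Sorter

## 3.1 Roadmap and Intuition

Take a grid whose rows and columns hold about $b$ elements each. Sorting obliviously inside all rows or all columns costs $O(n\log b)$. The difficulty is moving elements from rows to columns.

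Only $O(dn/b)$ cells are occupied. If $b$ exceeds $d$ by a large polylogarithmic factor, almost all elements therefore lie in cells that are far above the noise level. We reveal noisy sizes of these *heavy* cells and copy them in the open. The remaining *light* elements number at most $n/\log n$, so a fully oblivious sort handles them in $O(n)$ time.

Two obstacles remain. An insertion shifts all later positions and all larger ranks, so a fixed grid would change everywhere. Also, elements must learn their columns without a logarithmic-time search for each one. The algorithm $\mathsf{Grid}$ deals with both and is NPDO. The algorithm $\mathsf{Route}$ then moves the data.

**Parameters.** Until Section 3.4, we fix a public bound $N\ge2$ on the input length. Let $\Lambda$ be the least even integer at least $C\epsilon^{-1}\log(N/\delta)$, where $C$ is a large constant. A *scale* is a multiple $b$ of $\Lambda$ with $\Lambda^8\le b\le N$. Put

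$$\tau=4\Lambda^5,\qquad m=\lceil2N/b\rceil\le3N/b,\qquad r=b/\Lambda .$$

A quantity is *tiny* if it is at most $N^{O(1)}e^{-\Lambda}$. Hidden constants in privacy bounds do not depend on $C$.

**Noise.** Let $\mathcal G$ be the distribution on $\{0,\dots,\tau\}$ with mass proportional to $\exp(-|g-\tau/2|/\Lambda^4)$.

**Lemma 3.1.** *Let $G$ be a vector of independent draws from $\mathcal G$, and let $u$ be an integer vector with $\|u\|_1=O(\Lambda^3)$. Outside a set of outcomes $g$ of tiny probability, $\Pr[G=g]\le e^{O(1/\Lambda)}\Pr[G=g+u]$. Hence adding $G$ to an integer vector of $\ell_1$-sensitivity $O(\Lambda^3)$ is $(O(1/\Lambda),\text{tiny})$-differentially private.*

*Proof.* If $g+u$ is in the support, the ratio is at most $e^{\|u\|_1/\Lambda^4}$. Coordinate $i$ leaves the support for at most $|u_i|$ values. Each of these is within $\|u\|_1$ of an endpoint, and so has probability $O(e^{-2\Lambda})$. ∎

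To draw *tree noise* $Z_1,\dots,Z_m$, draw $G_I$ from $\mathcal G$ for each dyadic interval $I$ of $[2^{\lceil\log m\rceil}]$, and put $Z_k=\sum_{I\ni k}G_I$. The tree has at most $\Lambda$ levels, so

$$0\le Z_k\le\Lambda\tau\le b/2 .$$

Adding one to a suffix of $Z$ amounts to adding one to at most $\Lambda$ of the $G_I$.

## 3.2 Grid Algorithm

$\mathsf{Grid}$ assigns three tags to each element. We first define their distribution and then show what is computed.

> $\mathsf{Grid}_b(x)$:
>
> 1. **Rows.** Draw tree noise $Z$. Put $\beta_0=0$ and $\beta_k=kb+Z_k$. Row $k$ consists of the elements at positions in $(\beta_{k-1},\beta_k]$.
> 2. **Columns.** Make each element a *sample* independently with probability $1/\Lambda$. If $s$ samples have smaller rank than an element, its column is $\min\{m,1+\lfloor s/r\rfloor\}$.
> 3. **Hints.** Make each element a *probe* independently with probability $1/\Lambda$. An element is *hinted* if its cell contains a probe of no larger rank and a probe of no smaller rank.

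The rows and columns always form an $m$-grid, and each row has at most $3b/2$ elements.

**Lemma 3.2.** *Except with tiny probability, every column has at most $2b$ elements and every cell has at most $2\Lambda^2$ unhinted elements.*

*Proof.* List the sample coins in rank order and extend them to an infinite sequence. Let $T_j$ be the index of success number $jr$, with $T_0=0$. Before truncation at $m$, column $j$ consists of the ranks in $(T_{j-1},T_j]$.

The gaps $g_j=T_j-T_{j-1}$ are independent negative binomial variables with mean $b$. By Chernoff's bound, each lies in $(b/2,2b]$ except with probability $e^{-\Omega(r)}$, which is tiny. If all of $g_1,\dots,g_m$ do, then $T_m\ge N$ and the truncation has no effect.

The unhinted elements of a cell precede its first probe or follow its last probe. A given set of $\Lambda^2$ elements contains no probe with probability at most $e^{-\Lambda}$. A union bound over the two ends of all occupied cells finishes the proof. ∎

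**Lemma 3.3** (Implementation)**.** *Except for a detectable overflow of tiny probability, the following can be computed in $O(N\log b)$ time with an access pattern that depends only on $N$ and $b$:*

- *each row, sorted in an array of $3b/2$ slots, with its hinted elements labeled by their columns;*
- *a side array of $O(N/\Lambda)$ slots that holds the keys and positions of all samples.*

*Proof.* For row $k$, read the positions $((k-1)b,\,kb+b/2]$ and blank those outside $(\beta_{k-1},\beta_k]$. Flip the coins. With a sort inside the row, copy the keys and positions of its samples and probes into $6b/\Lambda$ slots of the side array. The expected number of these elements is at most $3b/\Lambda$, so overflow has tiny probability.

Sort the side array by key and count samples in one scan. This gives every probe its column. Sort the array back and rejoin the probes with their rows. The two global sorts cost $O((N/\Lambda)\log N)=O(N)$.

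Finally, sort each row by key and scan it in both directions. Each element learns the columns of the nearest probes on its two sides, counting itself. Cells are contiguous in a sorted row. So the element is hinted exactly when both probes exist and their columns agree, and that column is then its own. ∎

For tagged arrays, write $y\approx_\Delta y'$ if the underlying arrays differ by one insertion and all but at most $\Delta$ common elements have the same tags.

**Lemma 3.4** (Neighbor preservation)**.** *Viewed as a map from arrays to tagged arrays with an empty view, $\mathsf{Grid}_b$ is $(O(1/\Lambda),\text{tiny})$-NPDO for $\sim_I$ and $\approx_\Delta$, where $\Delta=20\Lambda^2+2$.*

*Proof.* We apply Lemma 2.3 to each step and then use Theorem 2.2. Let $x'$ be $x$ with one new element, at position $q$ and with rank $\rho$.

*Rows: from $\sim_I$ to $\approx_1$.* Let $k^*=\lfloor q/b\rfloor$. We always have $\beta_k<q$ for $k<k^*$, and $\beta_k>q$ for $k>k^*$. Match the boundaries $\beta_k$ for $x$ with $\beta_k+\mathbf 1[k>k^*]$ for $x'$.

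Every common element then stays on the same side of every boundary other than $\beta_{k^*}$. At most one element crosses $\beta_{k^*}$. The matching translates at most $\Lambda$ noise variables by one, so Lemma 3.1 applies in both directions.

*Columns: from $\approx_1$ to $\approx_2$.* Regard the gaps $g=(g_1,\dots,g_{N+1})$ from Lemma 3.2 as the coins. Let $j$ be the least index with $T_j\ge\rho$. Match $g$ for $x$ with the vector for $x'$ obtained by increasing $g_{j+1}$ by one. This leaves $j$ unchanged, so both the map and its inverse are injective.

Consider a common element of rank $t$ in $x$.

- If $t<\rho$, its rank and the boundaries $T_1,\dots,T_j$ are unchanged.
- If $\rho\le t<T_j$, it stays in column $j$.
- If $t>T_j$, its rank and all boundaries after $T_j$ increase by one, so it keeps its column.

Thus only the element of rank $T_j$ can change column.

For a negative binomial gap and $a\ge b/2$,

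$$\frac{\Pr[g_{j+1}=a+1]}{\Pr[g_{j+1}=a]}=\Big(1-\frac1\Lambda\Big)\frac{a}{a-r+1}=e^{\pm O(1/\Lambda)},$$

because $r/a\le2/\Lambda$. All gaps exceed $b/2$ except with tiny probability. This verifies the hypothesis of Lemma 2.3 in both directions.

*Hints: from $\approx_2$ to $\approx_\Delta$.* Give each common element the same probe coin in both executions. The new element and the at most two elements with different tags affect at most five cells. In all other cells the hints agree.

By Lemma 3.2, the five cells contain at most $10\Lambda^2$ unhinted elements in each execution, except with tiny probability. An element whose hint differs is unhinted in one of the two executions. So at most $20\Lambda^2+2$ common elements have different tags. ∎

## 3.3 Route Algorithm

Below, to *release* a value means that later addresses may depend on it. All noise is fresh.

> $\mathsf{Route}_b$:
>
> 1. Let $c_{kj}$ count the hinted elements in cell $(k,j)$. Put $\hat c_{kj}=c_{kj}+G_{kj}$, with $G_{kj}$ drawn from $\mathcal G$. The cell is *heavy* if $\hat c_{kj}>2\tau$. Release the heavy cells and their values $\hat c_{kj}$. An element is *light* unless it is hinted and lies in a heavy cell.
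> 2. For each row $k$, release $\hat u_k$, its number of light elements plus a draw from $\mathcal G$. If $\sum_k\hat u_k>N/\Lambda$, **give up**.
> 3. In each row $k$, place the hinted elements of each heavy cell in a segment of $\hat c_{kj}$ slots. Place the light elements in a segment of $\hat u_k$ slots.
> 4. Sort all light segments together with the side array. Scan to find the column of each light element. For each column $j$, release $\hat v_j$, its number of light elements plus a draw from $\mathcal G$. Place these elements in a segment of $\hat v_j$ slots.
> 5. For each column, copy its heavy segments and its light segment into one array, and sort that array.
> 6. Let $S_j$ count the elements in columns $1,\dots,j$. Draw tree noise $Z$ and release $\hat S_j=S_j+Z_j$, with $\hat S_0=0$. Write column $j$ to the output positions $(S_{j-1},S_j]$. To do so, place it in a scratch copy of the window $(\hat S_{j-1}-b/2,\hat S_j]$, restricted to positive positions. Then scan the window, copying only real elements.

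A cell with $c_{kj}=0$ is never heavy. Step 1 therefore needs noise only for the other cells, and it can be carried out with sorts and scans inside each row.

An *attempt* at scale $b$ runs $\mathsf{Grid}_b$ and then $\mathsf{Route}_b$. It also gives up if $\mathsf{Grid}_b$ overflows.

**Lemma 3.5** (Correctness and time)**.** *An attempt that gives up takes $O(N\log b)$ time. Any other attempt sorts correctly and takes $O(N\log N)$ time, or $O(N\log b)$ time if every column has at most $2b$ elements. If $b\ge d(x)\Lambda^7$, the attempt gives up with tiny probability.*

*Proof.* All noise is nonnegative, so every segment is large enough. Since $0\le Z_j\le b/2$, the window in step 6 contains $(S_{j-1},S_j]$. The columns are consecutive intervals of ranks, so the output is sorted.

A heavy cell has $c_{kj}>\tau$, and hence $\hat c_{kj}\le2c_{kj}$. Each row therefore uses at most $3b+\tau$ slots, and steps 1–3 take $O(N\log b)$ time.

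Step 4 works on $O(N/\Lambda+m\tau)=O(N/\Lambda)$ slots and takes $O(N)$ time. The released list of heavy cells can be grouped by column in linear time.

A column with $a$ elements uses at most $2a+\tau$ slots in step 5, and a window of at most $a+b$ slots in step 6. This gives both time bounds.

At most $d(x)m$ cells are occupied. By Lemma 3.2, except with tiny probability each contains at most $2\tau+2\Lambda^2\le3\tau$ light elements. In that case

$$\sum_k\hat u_k\le3\tau d(x)m+\tau m\le\frac{48\,d(x)\Lambda^5N}{b}.$$

This is at most $N/\Lambda$ when $b\ge d(x)\Lambda^7$. ∎

**Lemma 3.6** (Privacy)**.** *An attempt is $(O(1/\Lambda),\text{tiny})$-DO for $\sim_I$ on inputs of length at most $N$.*

*Proof.* Without overflow, the view is a function of $N$, $b$ and the released values. We show that the released values are private for $\approx_\Delta$.

The vector $(c_{kj})$, indexed by all $m^2$ cells, has $\ell_1$-sensitivity at most $2\Delta+1=O(\Lambda^2)$. Step 1 post-processes a noisy copy of this vector.

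Given the heavy cells, whether an element is light depends only on its tags. The two vectors of light counts therefore also have sensitivity at most $2\Delta+1$.

Finally, the vectors $(S_j)$ of two neighbors differ by a sum of at most $2\Delta+1$ signed suffix indicators. This is a translation of the tree variables of norm $O(\Lambda^3)$.

Lemma 3.1 applies to each of the four releases. Basic composition shows that together they are $(O(1/\Lambda),\text{tiny})$-private. Lemma 3.4 and Theorem 2.2 transfer this bound to $\sim_I$. Overflow changes each view distribution by a tiny statistical distance. ∎

## 3.4 Proof of Theorem 1.2

First release $N=n+2+G_0$. Here $G_0$ lies in $\{0,\dots,2t\}$, with $t=\lceil(2/\epsilon)\ln(2/\delta)\rceil$, and has mass proportional to $e^{-\epsilon|g-t|/2}$. This release is $(\epsilon/2,\delta/2)$-private. The value $N$ bounds the length of the input and of its neighbors, and $N=O(n)$.

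Next, make attempts at the scales $b=\Lambda^8,\Lambda^{16},\Lambda^{32},\dots$ until one succeeds. If $b$ exceeds $N$, sort the first $N$ slots with a sorting network instead. Write the length $n$ at its fixed output address. The result is always correct.

*Privacy.* There are at most $\log N$ attempts, and the view of each determines whether it succeeds. By Lemma 3.6 and basic composition, together they are $(O(\log N/\Lambda),\text{tiny})$-DO. For large $C$, these parameters are at most $(\epsilon/2,\delta/2)$. The stable sorts of two $\sim_I$-neighbors are again $\sim_I$-neighbors. Theorem 2.2 therefore shows that the algorithm is $(\epsilon,\delta)$-NPDO.

*Time.* The values $\log b$ grow geometrically, so the total time is always $O(N\log N)$. Let $b^*$ be the first number in the sequence that is at least $d(x)\Lambda^7$. Then $\log b^*=O(\log(d(x)\Lambda))$.

If $b^*>N$, the worst-case bound suffices. Otherwise, by Lemmas 3.2 and 3.5, the algorithm finishes by scale $b^*$ in time $O(N\log b^*)$, except with tiny probability. For large $C$ that probability is at most $\delta/N$, so the same time bound holds in expectation. ∎

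# 4 Lower Bounds

In the balls-and-bins model, each memory word and each register holds at most one payload. A step accesses one word and may copy payloads among that word and the registers. Let $w=O(1)$ be the number of registers plus one. The payload at input position $i$ must end at the output position equal to its rank. Computation on keys is free.

**Lemma 4.1.** *For every view $v$, position $i$ and integer $\ell\ge0$, there is a set $R(v,i,\ell)$ of at most $w^\ell$ ranks with the following property. If an execution with view $v$ sorts $x$ correctly, and $F$ positions $i$ have ranks outside $R(v,i,\ell)$, then $|v|\ge(\ell+1)F/w$.*

*Proof.* Trace each payload backwards from its output position to obtain a single trajectory. Call a step *active* for the payload if, just before the step, its trajectory is in a register or in the accessed word. A step is active for at most $w$ payloads.

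Record which of the $w$ places the trajectory occupies after each active step. Given $v$ and $i$, this string determines the trajectory. The possible strings are prefix-free, because a decoder that follows $v$ knows when to read a symbol and when to stop. Hence at most $w^\ell$ of them have length at most $\ell$.

Let $R(v,i,\ell)$ consist of the output positions reached by these strings. Each payload whose rank lies outside this set has at least $\ell+1$ active steps. ∎

**Two-block inputs.** Let $f$ and $g$ be monotone bijections from $[n]$ onto $\{1,\dots,n\}$ and $\{n+1,\dots,2n\}$, in either order. Define

$$x_s(i)=\begin{cases}f(i)&i\le s,\\ g(i)&i>s.\end{cases}$$

Then $x_s$ and $x_{s+1}$ differ by one substitution, and $d(x_s)\le4$. The rank of position $i$ is as follows.

| | first block increasing | first block decreasing | second block increasing | second block decreasing |
|---|---|---|---|---|
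| first block low | $i$ | $s+1-i$ | $i$ | $n+s+1-i$ |
| first block high | $n-s+i$ | $n+1-i$ | $i-s$ | $n+1-i$ |

Two of the eight choices make every $x_s$ monotone. We call the other six the *hard types*. In each hard type, the ranks in at least one block are injective functions of $s$.

**Lemma 4.2.** *Let $n$ be large, $0\le\epsilon\le1$ and $\delta\le1/n$. Suppose that an algorithm is $(\epsilon,\delta)$-DO under substitution and sorts each input of one hard type with error at most $\delta$. Then on one of these inputs its expected time is $\Omega(n\log k)$, where*

$$k=\Big\lfloor\min\Big\{\frac{n^{1/4}}2,\ \frac{\ln(1/\delta)}{2\epsilon}\Big\}\Big\rfloor .$$

*For $\epsilon=0$, the second term is omitted.*

*Proof.* Let $s_0=\lceil n/3\rceil$, and consider the $k$ values $s\in[s_0,s_0+k)$. For either the first or the last $\lfloor n/3\rfloor$ positions, the rank is injective in $s$. Call this set of positions $I$.

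Let $B_s$ be the set of views that no correct execution on $x_s$ produces. It has probability at most $\delta$ on $x_s$. By group privacy, it has probability at most $ke^{k\epsilon}\delta$ on $x_{s_0}$. Since

$$k^2e^{k\epsilon}\delta\le\sqrt{n\delta}/4\le1/4,$$

the view $v$ on $x_{s_0}$ lies outside every $B_s$ with probability at least $3/4$.

Fix such a view, and let $\ell=\lfloor\log_w(k/2)\rfloor$. For each $i\in I$, at most half of the values $s$ put the rank of $i$ in $R(v,i,\ell)$. So for some $s$, at least half of $I$ has ranks outside these sets. Apply Lemma 4.1 to a correct execution on $x_s$ with view $v$. It gives $|v|=\Omega(n\log k)$. ∎

**Lemma 4.3.** *Let $n$ be large, $\epsilon\le1$, $\delta\le1/n$ and $60\le B\le n$. Divide $[n]$ into consecutive blocks of size $B$ and one remainder. Let $X$ permute each full block uniformly and independently, and fix the remainder. An algorithm that is $(\epsilon,\delta)$-DO under substitution and sorts every such input with error at most $\delta$ takes expected time $\Omega(n\log B)$ on $X$.*

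*Proof.* Let $V$ be the view and put $\ell=\lfloor\log_w(B/30)\rfloor$. Fix a position $i$ in a full block, and write $R=R(V,i,\ell)$.

Exchanging the keys at $i$ and at a position $j$ of the same block preserves the law of $X$, and takes at most two substitutions. Hence

$$\Pr[X_i\in R]\le e^2\Pr[X_j\in R]+4\delta .$$

In every execution, at most $|R|$ positions $j$ have $X_j\in R$. Averaging over $j$ gives

$$\Pr[X_i\in R]\le e^2/30+4\delta\le1/4+4\delta .$$

So with probability at least $1/2$, the execution is correct and $X_i\notin R$. At least $n/2$ positions lie in full blocks. Lemma 4.1 now gives $\mathbb E|V|\ge(\ell+1)n/(4w)$. ∎

*Proof of Theorem 1.3.* Under the assumptions of the theorem, the number $k$ in Lemma 4.2 satisfies $\log k=\Omega(\log(\epsilon^{-1}\log(n/\delta)))$. This gives the second term, which also covers the first term when $d<120$.

For larger $d$, apply Lemma 4.3 with $B=\lfloor d/2\rfloor$. Its inputs are unions of $B$ increasing subsequences, so they have density at most $d$. ∎

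# 5 Proof of the Trichotomy

**Lemma 5.1.** *A narrow class can be sorted in $O(n)$ time with a fixed access pattern.*

*Proof.* We use the cocktail shaker sort [Knu98]. One round applies compare-exchange operations to adjacent positions from left to right, and then from right to left. We claim that $c$ rounds sort any permutation of width at most $c$.

Fix $t$. Write 1 for ranks above $t$ and 0 for the others. Let $u\le c$ count the ones in the first $t$ positions. No operation increases $u$.

If $u>0$, the forward pass brings a 1 to position $t$. If it does not cross to position $t+1$, then the backward pass brings a 0 to position $t+1$ and exchanges the two. Thus each round decreases $u$ until it is zero. This holds for every $t$, which proves the claim.

Run $c$ rounds on the input and on its reversal. Check by a scan which result is sorted, and select it obliviously. ∎

**Lemma 5.2.** *A hereditary class that is not narrow contains the patterns of all inputs of some hard type.*

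*Proof.* For any $k$, take a member $\pi$ such that both $\pi$ and its reversal have width at least $k^2$. For some $t$, at least $k^2$ positions up to $t$ have rank above $t$. Equally many later positions have rank at most $t$.

By the Erdős–Szekeres theorem, each of these two sets contains a monotone subsequence of length $k$. Together the two subsequences form a hard pattern, unless both are decreasing. The same argument for the reversal gives either a hard pattern or an increasing subsequence of $\pi$ of length $k$.

In the remaining case, $\pi$ has an increasing and a decreasing subsequence of length $k$. Discard their common element, if there is one. By comparing median positions, keep half of each so that one lies wholly before the other. By comparing median ranks, keep half again so that one lies wholly below the other. This is a hard pattern with blocks of length at least $k/4-O(1)$.

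One of the six types occurs for infinitely many $k$. Since the class is hereditary, it contains every pattern of that type. ∎

*Proof of Theorem 1.4.* Writing the output takes $\Omega(n)$ time, and a sorting network takes $O(n\log n)$. Lemma 5.1 therefore gives the first row.

For a class that is not narrow, Lemmas 5.2 and 4.2 give an $\Omega(n\log\log n)$ bound under DO. With $\epsilon=0$, they give an $\Omega(n\log n)$ bound under full obliviousness.

If the class omits a permutation, every member avoids it and has density $O(1)$ by Fact 2.4. Theorem 1.2 with parameters $(\epsilon/2,\delta/4)$ then gives the $O(n\log\log n)$ upper bound under substitution. For the class of all permutations, apply Lemma 4.3 with $B=n$. ∎

To check the claim about a single forbidden pattern, observe that two increasing blocks with the first one high avoid $132$, $213$ and $321$. Two decreasing blocks with the first one low avoid $123$, $231$ and $312$. Every $\sigma$ of length at least three contains one of these six patterns, so the $\sigma$-avoiding class contains a hard type. By Lemmas 4.2 and 5.1, it is not narrow.

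# 6 Application: Offline RAM Simulation

## 6.1 Additional Preliminaries

We use the perfectly oblivious priority queue of Thießen and Vahrenhold [TV24]. On a queue of capacity $\ell$, a sequence of $O(\ell)$ insertions and minimum extractions takes $O(\ell\log\ell)$ time. The access pattern is independent of the stored priorities and values.

Conditional operations can be hidden with dummy items of priority $\infty$. A conditional insertion inserts either the item or a dummy. A conditional extraction removes the minimum and then inserts either that item or a dummy.

A *link* joins two successive requests to the same address. To execute a program, it suffices to carry a word along each link. A single queue does this with logarithmic overhead [TV24]: each new word is inserted with the time of its next use as priority. This is our fallback.

**Lemma 6.1.** *Suppose that the address sequence has density at most $d$, and partition time into $m$ intervals, called rows. Then at most $5d^2m$ ordered pairs of rows are joined by a link.*

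*Proof.* List the requests by address, breaking ties by time. Every link joins adjacent entries of this list. Cut the list greedily into columns, closing a column as soon as it meets $D=\lfloor d\rfloor+1$ rows.

If $m$ columns were closed, merging everything after them into the last one would give an $m$-grid with at least $Dm>dm$ occupied cells. So there are at most $m$ columns.

Links inside one column give at most $D^2\le4d^2$ pairs of rows. Fewer than $m$ links join different columns. ∎

## 6.2 Proof of Theorem 1.5

Release $N$ as in Section 3.4 and put $b=\lceil d\rceil^2\Lambda^8$. If $b>N$, use the fallback, whose overhead is then $O(\log b)$. Otherwise proceed as follows.

> **Preprocessing.**
>
> 1. Tag the requests with rows, as in step 1 of $\mathsf{Grid}_b$.
> 2. Sort them by address using Theorem 1.2. In one scan of $N$ slots, give each request the times and rows of its predecessor and successor along links. Sort back by time, again using Theorem 1.2.
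> 3. For $k<k'$, let $c_{kk'}$ count the links from row $k$ to row $k'$. Release the heavy pairs and their noisy counts $\hat c_{kk'}$, as in step 1 of $\mathsf{Route}_b$. Give each heavy pair a *mailbox* of $\hat c_{kk'}$ slots. The other links between different rows are *light*.
> 4. For each row, release the numbers of light links entering and leaving it, each plus a draw from $\mathcal G$. If either total exceeds $N/\Lambda$, use the fallback.
>
> **Execution.** Keep a global queue of capacity $O(N/\Lambda)$. For $k=1,\dots,m$:
>
> 1. Create a local queue of capacity $O(b)$. Insert the contents of all mailboxes addressed to row $k$. Make as many conditional extractions from the global queue as the released incoming count, moving the items due in row $k$ to the local queue.
> 2. Scan the $3b/2$ slots of the row's window, doing dummy work for slots outside the row. For request $t$, extract the local minimum if its priority is $t$, and otherwise use the default word. Execute the request. If its successor is in this row, insert the new word in the local queue. If its successor is in a later row, write the word, with its priority, to this slot of an outbox.
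> 3. Place the outbox into the outgoing mailboxes and a light segment of the released size. Insert that segment into the global queue.

*Correctness.* When row $k$ starts, the global queue holds no real item due in an earlier row. The items due in row $k$ are therefore its smallest, and the released count is at least their number. So every word reaches the local queue before it is needed.

*Time.* The inverse of a permutation has the same density, so both sorts meet the claimed bound. At most $3b/2$ links enter or leave a row, and padding at most doubles a heavy count. Each row therefore costs $O(b\log b)$, apart from the global queue. That queue costs $O((N/\Lambda)\log N)=O(N)$ in total.

By Lemma 6.1, each total in preprocessing step 4 is at most

$$2\tau\cdot5d^2m+\tau m\le132\,d^2\Lambda^5N/b\le N/\Lambda .$$

So this step never triggers the fallback when the density is at most $d$.

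*Privacy.* The views of the two sorts depend only on the pattern of the address sequence and on its inverse. For neighboring programs, each of these patterns changes by one insertion. Theorem 1.2 applies to both sorts, and their views are independent of the row tags.

The row step is NPDO with output relation $\approx_1$, by the proof of Lemma 3.4. Inserting a request removes at most one link and adds at most two. Changing the row of one request affects at most two links. Thus $(c_{kk'})$ has sensitivity $O(1)$. Given the heavy pairs, so do the light counts.

Lemma 3.1 and Theorem 2.2 show that the releases are $(O(1/\Lambda),\text{tiny})$-private. All remaining addresses are determined by the released values. Give a quarter of the privacy budget to each of the length, the two sorts and the releases. Basic composition completes the proof. ∎
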